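# A Converse to Kirchberger's Theorem: Which Classifiers Can Be Obstructed by Few Projections?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection is a common way to hide a sensitive property of high-dimensional data while keeping its other properties. If linear separability of the sensitive property can be eliminated in this way, then one projection suffices. The underlying reason is Kirchberger's theorem: linear separability has a finite Helly number. Haghighatkhah *et al.* asked which other kinds of separability have a finite Helly number, and whether few projections might suffice for a different reason.

We address both questions for all *tame* classification models, which include every model described by finitely many real parameters, arithmetic, exponentials and comparisons. We first prove a converse to Kirchberger's theorem. Near a generic point of a generic decision boundary, a tame model with finite Helly number either is linear in finitely many features, or depends on only two features. Second, we consider affine-invariant models in dimension at least three. If such a model has a finite Helly number, or can merely be obstructed by boundedly many projections, then its features are exactly the polynomials up to some degree. All its decision boundaries are algebraic, and if they are piecewise flat, then they are hyperplanes. In particular, no bounded number of projections suffices against neural networks with ReLU, sigmoid or tanh activation, for any fixed architecture of width at least two.

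**Keywords:** projection, classification, Helly number, o-minimality

## 1 Introduction

Learned representations often encode properties, such as gender or race, that should play no part in a decision. A popular remedy is to project the data along a few directions, so that the sensitive property becomes hard to classify. Every projection also destroys useful information, so the number of directions matters.

Against linear classifiers this approach is well understood. Ravfogel *et al.* [17] project repeatedly along the normal of a trained classifier, and later methods need only one direction for a binary property [1, 8]. Nonlinear classifiers are harder to obstruct [18]. In one experiment of [8], a projection reduced linear classifiers to chance level, yet a ReLU network still reached an accuracy of 81.6%.

Haghighatkhah, Meulemans, Speckmann, Urhausen and Verbeek [9] offered a geometric explanation. Kirchberger's theorem [12] says that a finite labeled set in $\mathbb R^d$ is strictly linearly separable if every $d+2$ of its points are. They showed that any Helly-type theorem of this kind bounds the number of projections, and that separating one convex set from two admits no such theorem. They expected neural networks to require many projections, and they left two questions open. Which other kinds of separability have the Helly-type property? Can few projections suffice without it?

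Kirchberger-type theorems have so far been studied one family at a time. They hold for spheres [14] and, by the same lifting argument, for all classifiers that are linear in finitely many features. Houle [10] considers further separating surfaces. Lángi and Naszódi [13] prove such theorems for homothets of planar convex sets and of certain polyhedra, and give convex sets for which they fail. The Helly number also matters in learning theory [2, 11]. If it is infinite, then proper learning with error $\varepsilon$ needs $\Omega(\frac1\varepsilon\log\frac1\varepsilon)$ samples along a sequence $\varepsilon\to0$, rather than the optimal $O(\frac1\varepsilon)$ [2].

In this paper we reverse the question: we assume a Kirchberger-type theorem and determine the shape of the classifiers. We are not aware of an earlier result of this kind for general parametric models.

**Problem statement.** A *classifier* is a set $S\subseteq\mathbb R^d$. It labels the points of $S$ positive and all others negative. A *model* is a set $\mathcal C$ of classifiers. A set of labeled points is *separable* if some $S\in\mathcal C$ labels all of them correctly. The *Helly number* of $\mathcal C$ is the smallest $h$ such that every finite non-separable set has a non-separable subset of at most $h$ points. (This is the hollow star number of [2].)

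We fix an o-minimal expansion of the real field with analytic cell decomposition, for example $\mathbb R_{\mathrm{an},\exp}$ [6]. A model is *tame* if it is a definable family of sets. This includes every model with finitely many real parameters whose classifiers are described by one formula built from arithmetic, $\exp$, comparisons and quantifiers.

A *separation predicate* $F$ declares every finite labeled set, in any dimension, separable or not. It is *well-behaved* if subsets of separable sets are separable, and a set is separable whenever one of its affine images is. This restates the three conditions of [9], with their affine invariance read for injective maps. We call $F$ *tame in $\mathbb R^d$* if it is given there by a tame model.

An *instance* is a finite point set in general position, in any dimension, with $k$ strictly linearly separable binary properties $a_1,\dots,a_k$ and separating hyperplanes $H_2,\dots,H_k$ for $a_2,\dots,a_k$. A projection along a vector is *separation preserving* if the vector is parallel to $H_2,\dots,H_k$. Let $r_F(k)$ be the smallest $r$ such that, whenever separation preserving projections can eliminate the $F$-separability of $a_1$, at most $r$ of them can. For linear separability $r_F(k)\le1$. For well-behaved $F$, a finite Helly number in $\mathbb R^{k-1}$ implies $r_F(k)<\infty$ [9].

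**Contributions and organization.** Section 2 describes a tame model near a generic boundary point. In Section 3 we show that a finite Helly number and a finite value of $r_F$ both imply one geometric condition, the voting property. From it we derive the converse to Kirchberger's theorem in Section 4 (Theorem 10). No symmetry of the model is assumed there.

In Section 5 we turn to well-behaved predicates, and show that few projections can suffice only for models that are locally polynomial (Theorem 14). We also find a gap: such a model either consists of halfspaces or has Helly number at least $\binom{d+2}{2}$. For standard neural networks we obtain $r_F(k)=\infty$ for every $k\ge4$ (Corollary 15). Throughout, classifiers are described up to sets of measure zero. Two technical proofs are deferred to Appendix A.

## 2 Tame models

In this section we set up local coordinates for a tame model. We freely use definable choice, cell decomposition and the dimension theory of definable sets [4].

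The *closure* of a model consists of all classifiers that agree, on each finite set, with some member of the model. It separates the same finite sets as the model and is compact in the product topology. Hence, in a closed model, an infinite labeled set is separable as soon as its finite subsets are. The following is the uniform version of the Marker–Steinhorn theorem.

**Fact 1** ([5, 16]). *The closure of a tame model is tame.*

From now on $\mathcal C$ is closed and tame. The *distance* between two classifiers is the standard Gaussian measure of their symmetric difference, and words such as "open" and "close" refer to this distance. The space $\mathcal C$ is complete. Indeed, a Cauchy sequence has a subsequence that converges almost everywhere (a.e.), and any cluster point of that subsequence in the product topology is a limit.

The *decision boundary* $\partial S$ is the set of points with no neighborhood on which $S$ is a.e. constant. A *boundary pair* is a pair $(S,z)$ with $S\in\mathcal C$ and $z\in\partial S$.

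**Observation 2.** *Let $S\in\mathcal C$.*

*(a) The set $\partial S$ has dimension $d-1$ near each of its points.*

*(b) If $\partial S$ meets an open ball, then so does $\partial S'$ for all $S'$ close to $S$.*

*(c) If $S_j\to S$, and polynomials $g_j$ of bounded degree vanish on $\partial S_j$ and converge to $g$, then $g$ vanishes on $\partial S$.*

*Proof.* A connected open set misses $\partial S$ exactly if $S$ is a.e. constant on it. This gives (b), and (b) gives (c). For (a), note that $\partial S$ lies in the topological boundary of $S$, and that a closed definable set of dimension at most $d-2$ cannot disconnect a ball. ∎

After permuting and reflecting coordinates if necessary, write $z=(x,y)\in\mathbb R^{d-1}\times\mathbb R$. A *chart* consists of an open box $V=U\times I$, a nonempty open set $\mathcal N\subseteq\mathcal C$, a connected open set $\Theta\subseteq\mathbb R^m$, an analytic function $f\colon U\times\Theta\to I$ and a continuous map $\pi\colon\mathcal N\to\Theta$, subject to three conditions.

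- **(C1)** Every $S\in\mathcal N$ agrees a.e. in $V$ with $\{y>f(x,\pi(S))\}$.
- **(C2)** For every $\theta$, the vectors $\gamma_\theta(x)=\nabla_\theta f(x,\theta)$ with $x\in U$ span $\mathbb R^m$.
- **(C3)** There are classifiers $S_\theta\in\mathcal N$ with $\pi(S_\theta)=\theta$ that agree with $\{y>f(x,\theta)\}$ at all points of $V$ off the graph of $f(\cdot,\theta)$. For every $\theta_0$ and almost every $z_0\in\mathbb R^d$, the label that $S_\theta$ gives to $z$ is constant for $(\theta,z)$ near $(\theta_0,z_0)$.

Since $\mathcal N$ is open, a chart describes *all* classifiers near a given one. Shrinking $U$, $I$ and $\Theta$, and replacing $\mathcal N$ by the corresponding preimage, gives a *subchart*. Condition (C2) survives this by analyticity. A chart *covers* the boundary pairs in $\mathcal N\times V$.

**Lemma 3.** *Let $\mathcal C$ have $N$ parameters, let $\mathcal O\subseteq\mathcal C$ be open, and let $B$ be an open ball that meets the decision boundary of a member of $\mathcal O$. Then there is a chart with $\mathcal N\subseteq\mathcal O$, $V\subseteq B$ and $m\le N$.*

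## 3 Voting

In this section we extract a common consequence of our two hypotheses: a single classifier can follow all sufficiently clear decisions of a committee.

A *vote* is a family of classifiers $S_\tau\in\mathcal C$ indexed by a probability space. A labeled point $z$ is *$(K,\varepsilon)$-safe* if there is a radius $\rho>0$ with the following properties.

- **(S1)** With probability at least $1-\varepsilon$, the classifier $S_\tau$ gives the whole open ball $B(z,\rho)$ the label of $z$.
- **(S2)** Every $S_\tau$ gives some point of $B(z,K\rho)$ the label of $z$.

A point is *unanimous* if all $S_\tau$ give one and the same label to a fixed neighborhood of it. With that label it is safe for all $K\ge1$ and $\varepsilon>0$. The model has the *voting property* if for every $K\ge1$ there is an $\varepsilon>0$ such that every vote has a *winner*, that is, a member of $\mathcal C$ that labels all $(K,\varepsilon)$-safe points correctly.

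The first lemma is the usual step from Helly's theorem to centerpoints. Bousquet *et al.* [2] use it for majority votes of classifiers.

**Lemma 4.** *If $\mathcal C$ has finite Helly number $h$, then it has the voting property.*

*Proof.* Take $\varepsilon=1/(h+1)$. By (S1), any $h$ safe points are separable. Hence so is every finite set of safe points, and then the set of all of them. ∎

**Lemma 5.** *Let $F$ be well-behaved and given in $\mathbb R^d$ by $\mathcal C$. If $r_F(d+1)<\infty$, then $\mathcal C$ has the voting property.*

*Proof.* Let $r=\max(1,r_F(d+1))$ and $\varepsilon=1/(3Kdr)$. Suppose that safe points $z_1,\dots,z_n$, with radii $\rho_1,\dots,\rho_n$, are not separable.

We lift $z_i$ to $p_i=(z_i,e_i)\in\mathbb R^d\times\mathbb R^n$, where $e_i$ is the $i$-th basis vector, and let $a_1(p_i)$ be the label of $z_i$. The lifted points are affinely independent, so $a_1$ is strictly linearly separable. For $j\le d$, let $H_{j+1}$ be orthogonal to the $j$-th axis and avoid all $p_i$, and let $a_{j+1}$ record the side of $H_{j+1}$. The separation preserving directions form the space $\{0\}\times\mathbb R^n$.

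Projecting along all these directions eliminates separability. Hence so does projecting along some $(0,w_1),\dots,(0,w_r)$, where we pad with zero vectors if necessary. Let $\nu_i\in\mathbb R^r$ list the $i$-th coordinates of $w_1,\dots,w_r$. Suppose that $u_1,\dots,u_n\in\mathbb R^d$ satisfy
$$\sum_i\nu_i\otimes u_i=0.\tag{1}$$
Then the linear map $(z,w)\mapsto z+\sum_i w^iu_i$ factors through the projection and sends $p_i$ to $z_i+u_i$. Since $F$ is well-behaved, the points $z_i+u_i$ are not separable. We construct a solution of (1) for which they are.

Put $b_i=\rho_i\nu_i$, and give the span of the $b_i$ the norm $\|v\|=\sum_i|b_i\cdot v|$. By Auerbach's lemma there is a basis of unit vectors $v_l$ in which the coordinates of every $v$ have absolute value at most $\|v\|$. The weights $\omega_i=\sum_l|b_i\cdot v_l|$ then sum to at most $r$ and satisfy $|b_i\cdot v|\le\omega_i\|v\|$.

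Let $J$ be the set of indices $i$ for which $S_\tau$ fails to give all of $B(z_i,\rho_i)$ the label of $z_i$. By (S1) and averaging, we can choose $\tau$ with $\sum_{i\in J}\omega_i\le\varepsilon r=1/(3Kd)$. It follows that
$$K\sum_{i\in J}|b_i\cdot v|\le\frac1{2d}\sum_{i\notin J}|b_i\cdot v|\qquad\text{for all }v.$$
Both sides are support functions of zonotopes. So every combination of the $b_i$ with $i\in J$ and coefficients in $[-K,K]$ equals a combination of the other $b_i$ with coefficients in $[-\frac1{2d},\frac1{2d}]$.

For $i\in J$, use (S2) to choose $u_i$ with $|u_i|<K\rho_i$ such that $S_\tau$ gives $z_i+u_i$ the label of $z_i$. Apply the preceding statement to each coordinate of the vectors $u_i/\rho_i$. This yields vectors $u_i$ for $i\notin J$ that satisfy (1) and $|u_i|<\rho_i$. Now $S_\tau$ separates the points $z_i+u_i$, a contradiction. Thus all finite sets of safe points are separable, and a winner exists. ∎

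We next turn the voting property into a differential condition in a chart. Call $x\in U$ a *regular zero* of $\xi\in\mathbb R^m$ at $\theta$ if the function $\gamma_\theta(\cdot)\cdot\xi$ vanishes at $x$ with nonzero gradient. Pinning the boundary at $m-1$ points leaves one degree of freedom. We show that, during this motion, a regular zero of the velocity has no acceleration either.

**Lemma 6.** *Let $\mathcal C$ have the voting property and consider a chart with $m\ge2$. Let $\gamma_{\theta_0}(x_1),\dots,\gamma_{\theta_0}(x_{m-1})$ be linearly independent. Let $\theta(\tau)$ be a regular parametrization of the curve through $\theta(0)=\theta_0$ on which all $f(x_i,\cdot)$ are constant, and put $g(x,\tau)=f(x,\theta(\tau))$. Then $g_{\tau\tau}(x_0,0)=0$ for every regular zero $x_0$ of $\theta'(0)$ at $\theta_0$.*

*Proof.* Suppose that $g_{\tau\tau}(x_0,0)>0$; the negative case is symmetric. Since $x_0$ is a regular zero, there is a continuous curve $x(\tau)$ with $x(0)=x_0$ and $g_\tau(x(\tau),\tau)=0$. Choose a ball $U_0$ around $x_0$ with closure in $U$, and $\kappa,a>0$, such that $g_{\tau\tau}\ge\kappa$ on $U_0\times[-a,a]$ and $x(\tau)\in U_0$ for $|\tau|\le a$. We let the classifiers $S_{\theta(\tau)}$ vote, with $\tau$ uniform in $[-a,a]$.

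We first show that, for small $a$, every $S\in\mathcal C$ that respects the unanimous points has $\pi(S)=\theta(\tau)$ for some $|\tau|\le a$. By (C2) there is a point $x_m$ such that $f(x_1,\cdot),\dots,f(x_m,\cdot)$ are coordinates near $\theta_0$. By (C3), the Gaussian measure of the points that are not unanimous tends to zero with $a$. Hence $S\in\mathcal N$, and $\pi(S)$ is near $\theta_0$. Points of $V$ above or below all graphs in the vote are unanimous, so
$$\min_{|\tau|\le a}g(x,\tau)\le f(x,\pi(S))\le\max_{|\tau|\le a}g(x,\tau)\qquad(x\in U).$$
Taking $x=x_1,\dots,x_m$ proves the claim. We fix such an $a$.

Let $\mu(x)=\min_{|\tau|\le a}g(x,\tau)$. For small $\eta>0$, give the negative label to all points $(x,y)$ with $x\in U_0$ and $\mu(x)<y<\mu(x)+\eta$. We check that they are safe with $\rho=\eta$ and $K=2$. The point $(x,\mu(x)-\eta)$ is always negative, which gives (S2). For (S1), let $L$ be a Lipschitz constant of $g$ in $x$ on a neighborhood of the closure of $U_0$. The ball of radius $\eta$ around $(x,y)$ lies below the graph of $g(\cdot,\tau)$ unless $g(x,\tau)<\mu(x)+(L+2)\eta$. As $g_{\tau\tau}\ge\kappa$, the exceptional $\tau$ form an interval of length at most $\sqrt{8(L+2)\eta/\kappa}$. Their probability tends to zero with $\eta$.

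So for small $\eta$ there is a winner $S$ that labels all these points negative, and $\pi(S)=\theta(\tau)$ for some $\tau$. By convexity, $\mu(x(\tau))=g(x(\tau),\tau)$. A neighborhood of $(x(\tau),\mu(x(\tau))+\eta/2)$ therefore lies above the graph of $f(\cdot,\pi(S))$, although $S$ labels it negative. This contradicts (C1). ∎

## 4 Linear models

In this section we prove the converse to Kirchberger's theorem. A chart is *linear* if there are analytic coordinates $c$ on $\Theta$ and analytic *features* $\varphi_0,\dots,\varphi_m\colon V\to\mathbb R$ such that $y-f(x,c)$ is a positive analytic function times
$$\varphi_0(z)+c^1\varphi_1(z)+\dots+c^m\varphi_m(z).$$
A chart is *planar* if there is an analytic map $\psi\colon V\to\mathbb R^2$ such that the sign of $y-f(x,\theta)$ depends only on $\psi(z)$ and $\theta$.

Every point $z=(x,y)$ determines a *level set* $\Theta_z=\{\theta\mid f(x,\theta)=y\}$, and we want to straighten all level sets at once. The proof has three steps.

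1. We describe the pinned curves of Lemma 6 by a second-order differential equation.
2. We show that this is the geodesic equation of a connection for which all level sets are totally geodesic.
3. We show that the connection is projectively flat.

The last step follows the classical argument for Cartan's axiom of planes [3]. The special role of planar models reflects the phenomenon behind Mairhuber's theorem [15]: zeros can be isolated on a curve, but regular zeros on a surface never are.

Let $E_\theta(x)$ be the span of $\gamma_\theta(x)$ and its first partial derivatives in $x$. The *rank* of a chart is the largest dimension of $E_\theta(x)$. Points $x_1,\dots,x_{m-j}$ *cut out* a $j$-dimensional subspace $\Pi$ at $\theta$ if the vectors $\gamma_\theta(x_i)$ form a basis of $\Pi^\perp$ and each $x_i$ is a regular zero of every nonzero $\xi\in\Pi$.

**Lemma 7.** *Let $\dim E_{\theta_0}(x)>j\ge1$ for all $x$. Then the tuples that cut out a $j$-dimensional subspace at $\theta_0$ are open and dense in $U^{m-j}$. If $\Pi_0$ is cut out at $\theta_0$, then every $\Pi$ near $\Pi_0$ is cut out at every $\theta$ near $\theta_0$, by points that depend analytically on $(\theta,\Pi)$.*

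*Proof.* A tuple cuts out a subspace exactly if the $\gamma_{\theta_0}(x_i)$ are independent and, for each $i$, the space $E_{\theta_0}(x_i)$ and the other $m-j-1$ vectors span $\mathbb R^m$. By (C2), each of these conditions can be met on its own by choosing the points one by one. Each condition says that some analytic function on $U^{m-j}$ is nonzero, which proves the first claim.

Regularity means that the map sending $x$ to the orthogonal projection of $\gamma_{\theta_0}(x)$ onto $\Pi_0$ is a submersion at each $x_i$. The second claim thus follows from the implicit function theorem. ∎

**Lemma 8.** *Let $n,l\ge2$, and let $G$ be an analytic map from a connected open subset of $\mathbb R^n$ to $\mathbb R^n$. Suppose that $D^lG(p)[\zeta,\dots,\zeta]$ is a multiple of $\zeta$ for a nonempty open set of pairs $(p,\zeta)$. Then $G(p)=B(p)p+G_0(p)$, where $B$ is a homogeneous scalar polynomial of degree $l-1$ and $G_0$ is a polynomial map of degree less than $l$.*

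**Fact 9** (Weyl [19]; see [7]). *Consider a torsion-free analytic connection in dimension at least three, with curvature $R$. Its projective Weyl tensor $W(\xi,\zeta)\omega$ differs from $R(\xi,\zeta)\omega$ by a linear combination of $\xi,\zeta,\omega$. It is antisymmetric in $\xi,\zeta$, has cyclic sum zero, and has trace zero in each argument. If $W=0$, then there are analytic local coordinates in which all geodesics run along straight lines.*

**Theorem 10.** *Let $d\ge3$, and let $\mathcal C$ be the closure of a tame model in $\mathbb R^d$ with finite Helly number. Then linear and planar charts cover an open and dense set of boundary pairs.*

*More precisely, in every closed tame model with the voting property, every chart has a linear or planar subchart, and every chart of rank at least three has a linear subchart.*

*Proof.* By Lemmas 3 and 4 it suffices to prove the second statement. A chart with $m=0$ is linear, so let $m\ge1$. We shrink the chart until $\gamma$ vanishes nowhere and $\dim E_\theta(x)$ equals the rank everywhere.

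Take any analytic coordinates $\theta=(\theta',\theta^m)$, ordered and signed so that $\partial f/\partial\theta^m<0$ at a given point. Near that point, the implicit function theorem gives
$$y-f(x,\theta)=\lambda(z,\theta)\,\bigl(\theta^m-\chi(z,\theta')\bigr)\tag{2}$$
with $\lambda>0$ and $\chi$ analytic. If the level sets are pieces of hyperplanes, then $\chi$ is affine in $\theta'$ and we have a linear subchart. This settles $m=1$. For $m\ge2$ the rank is at least two, since otherwise $\gamma_\theta$ would have constant direction, contrary to (C2).

*Step 1.* Fix $\theta_0$. By Lemma 7, choose points $x_1,\dots,x_{m-1}$ that cut out a line $\mathbb R\xi_0$. If the rank is at least three, we also require that $x_1,\dots,x_{m-2}$ cut out a plane $\Pi_0$, which then contains $\xi_0$. Take linear coordinates $\theta=(s,q)\in\mathbb R\times\mathbb R^{m-1}$ with $\xi_0=(1,0)$.

For $\theta$ near $\theta_0$ and small $p$, the line spanned by $\xi=(1,p)$ is cut out at $\theta$. Define $G(\theta,p)\in\mathbb R^{m-1}$ by requiring that
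$$f_{\theta\theta}(x,\theta)[\xi,\xi]+\gamma_\theta(x)\cdot\bigl(0,G(\theta,p)\bigr)=0\tag{3}$$
at the $m-1$ points $x$ that cut it out. This linear system is nonsingular, so $G$ is analytic. The curve pinned at these points, parametrized by $s$, has velocity $\xi$ and acceleration $(0,G(\theta,p))$ at $\theta$. By Lemma 6, equation (3) therefore holds at *every* regular zero $x$ of $\xi$.

*Step 2.* Suppose that the rank is at least three, so $m\ge3$. For an open set of pairs $(p,\zeta)$, the plane $\Pi$ spanned by $(1,p)$ and $(0,\zeta)$ is close to $\Pi_0$ and hence is cut out at $\theta$. Each point $x$ that cuts it out is a regular zero of $(1,p+t\zeta)$ for all $t$. By (3), the function $\gamma_\theta(x)\cdot(0,G(\theta,p+t\zeta))$ is quadratic in $t$. So $(0,D_p^3G[\zeta,\zeta,\zeta])$ lies in $\Pi$ and is a multiple of $(0,\zeta)$.

By Lemma 8 we have $G=B(p)p+G_0(p)$, with $B$ and $G_0$ of degree at most two in $p$ and analytic in $\theta$. Define a symmetric bilinear map $\Gamma_\theta\colon\mathbb R^m\times\mathbb R^m\to\mathbb R^m$ by
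$$\Gamma_\theta(\xi,\xi)=\bigl(B(p),-G_0(p)\bigr)\qquad\text{for }\xi=(1,p).$$
Then $(0,G)=B(p)\xi-\Gamma_\theta(\xi,\xi)$. We use the torsion-free connection with Christoffel symbols $\Gamma$. At a regular zero $x$ of $\xi$, equation (3) says that the covariant Hessian
$$f_{\theta\theta}(x,\theta)[\xi,\xi]-\gamma_\theta(x)\cdot\Gamma_\theta(\xi,\xi)$$
vanishes. Every $x$ near $x_1$ is a regular zero of all $\xi\in\gamma_\theta(x)^\perp$ near $\xi_0$, and these $\xi$ form a nonempty relatively open set. So the Hessian vanishes on $\gamma_\theta(x)^\perp$ for $x$ near $x_1$, and by analyticity for all $x\in U$. That is, all level sets are totally geodesic near $\theta_0$.

*Step 3.* If $\xi$ and $\zeta$ are tangent to a totally geodesic hypersurface, then so is $R(\xi,\zeta)\zeta$. Every plane near $\Pi_0$ is an intersection of tangent spaces of level sets. Hence $R(\xi,\zeta)\zeta$ lies in the span of $\xi$ and $\zeta$ for an open set of pairs. The polynomial identity $\xi\wedge\zeta\wedge R(\xi,\zeta)\zeta=0$ extends this to all pairs, and the same then holds for $W$.

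For $\zeta\ne0$, the map $\xi\mapsto W(\xi,\zeta)\zeta$ kills $\zeta$, and the induced map on $\mathbb R^m/\mathbb R\zeta$ has every nonzero vector as an eigenvector. The induced map is thus a scalar, and it is zero because its trace is zero. So $W(\xi,\zeta)\zeta=b(\xi,\zeta)\zeta$ for a bilinear form $b$. Polarization gives
$$W(\xi,\zeta)\omega+W(\xi,\omega)\zeta=b(\xi,\zeta)\omega+b(\xi,\omega)\zeta .$$
Taking the trace in $\omega$ yields $0=(m+1)b(\xi,\zeta)$. Thus $W$ is totally antisymmetric, and its cyclic sum gives $3W=0$. In the coordinates of Fact 9 the level sets are pieces of hyperplanes, so (2) provides a linear subchart.

*Rank two.* It remains to find a planar subchart in this case. Fix $x$ near $x_1$, and consider $v=\gamma_\theta(x)\cdot(1,p)$ for $(\theta,p)$ near $(\theta_0,0)$. Since $\partial v/\partial p\ne0$, the equation $v=0$ defines a smooth hypersurface, and on it $x$ is a regular zero of $(1,p)$.

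Follow a solution of $d^2q/ds^2=G(\theta,p)$, where $p=dq/ds$. The derivative of $f(x,\theta)$ is $v$. The derivative of $v$ is the left side of (3), which vanishes when $v=0$. So a solution that starts tangent to a level set $\Theta_{(x,y)}$ stays in it. The solutions that leave a given $\theta$ tangentially to that level set sweep out an $(m-1)$-dimensional set. By analyticity, two such level sets that are tangent at a point near $\theta_0$ coincide near that point.

Now use (2) near $\theta_0$ and $(x_1,f(x_1,\theta_0))$. We have shown that
$$\Psi(z)=\bigl(\chi(z,\theta_0'),\nabla_{\theta'}\chi(z,\theta_0')\bigr)$$
determines the function $\chi(z,\cdot)$, and hence the sign of $y-f(x,\theta)$. The first component of $\Psi$ has nonzero derivative in $y$, and it is constant exactly on graphs $y=f(x,\theta)$ with $\theta'=\theta_0'$. On such a graph the other components are the ratios $-\gamma^i_\theta(x)/\gamma^m_\theta(x)$, whose derivative has rank $\dim E_\theta(x)-1=1$. Thus $\Psi$ has constant rank two and locally factors through an analytic map to $\mathbb R^2$. ∎

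Conversely, the classifiers $\{\varphi_0+\sum_i c^i\varphi_i>0\}$, with $c$ in a convex set, have Helly number at most $m+1$ by Helly's theorem. The planar alternative accounts for the nonlinear theorems known in the plane, such as the one for homothets [13].

## 5 Well-behaved separability

In this section we return to projections. Let $F$ be well-behaved and given in $\mathbb R^d$, $d\ge3$, by a closed tame model $\mathcal C$. A classifier belongs to $\mathcal C$ exactly if all the finite labeled sets it produces are $F$-separable. So $\mathcal C$ is invariant under invertible affine maps.

A linear chart is *polynomial of degree $t$* if its features can be chosen as a basis of the polynomials of degree at most $t$. Inside such a chart, the classifiers are exactly the sets $\{g>0\}$ for $g$ in an open set of these polynomials.

**Lemma 11.** *If $\mathcal C$ has the voting property, then every chart has a polynomial subchart.*

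*Proof.* Let $X$ be an affine vector field with flow $A_s$. By (C3), $A_s(S_\theta)\to S_\theta$ as $s\to0$, so $\theta(s)=\pi(A_s(S_\theta))$ is defined for small $s$ and tends to $\theta$.

First take $X=\ell(x)\partial_y$ with $\ell$ affine. Then $f(x,\theta(s))=f(x,\theta)+s\ell(x)$. By (C2), $\theta(s)$ is analytic, and differentiation gives $\ell(x)=\gamma_\theta(x)\cdot\theta'(0)$. So $(1,x)$ is a linear image of $\gamma_\theta(x)$, and the rank is at least $d\ge3$.

By Theorem 10 we may assume that the chart is linear. Write $\varphi=(\varphi_1,\dots,\varphi_m)$ and $\Phi=(\varphi_0,\varphi)$. At a point $z=(x,y)$ of $\partial S_c\cap V$, the vector $\varphi(z)$ is a nonzero multiple of $\gamma_c(x)$. The features are linearly independent: a relation $\beta_0\varphi_0+\beta\cdot\varphi=0$, restricted to $\partial S_c$, gives $\beta=\beta_0c$ for every $c$, and so is trivial.

Now let $X$ be any affine vector field, and put $c(s)=\pi(A_s(S_c))$. For $z\in\partial S_c\cap V$ and small $s$ we have $(1,c(s))\cdot\Phi(A_sz)=0$. Using $m$ such points with independent $\varphi(z)$, we see that $Y(c)=c'(0)$ exists and is analytic in $c$. It satisfies
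$$Y(c)\cdot\varphi(z)+(1,c)\cdot X\Phi(z)=0\quad\text{whenever}\quad(1,c)\cdot\Phi(z)=0.\tag{4}$$
By Lemma 7, for an open set of pairs $(c,\zeta)$ the line $c+\mathbb R\zeta$ is locally the transversal intersection of $m-1$ level sets $\Theta_{z_i}$. By (4), each $Y\cdot\varphi(z_i)$ is affine along this line. So $D^2Y[\zeta,\zeta]$ is a multiple of $\zeta$, and Lemma 8 shows that $Y(c)$ is $(b\cdot c)c$ plus an affine map.

In (4) we may replace $(b\cdot c)(c\cdot\varphi)$ by $-(b\cdot c)\varphi_0$. The equation then reads $(1,c)\cdot(X\Phi-L_X\Phi)=0$ for a constant matrix $L_X$. For $z$ in a small ball around a boundary point, the admissible vectors $(1,c)$ span $\Phi(z)^\perp$. On this ball, therefore,
$$X\Phi=L_X\Phi+\mu_X\Phi\tag{5}$$
for an analytic function $\mu_X$.

We normalize $L_X$ to have trace zero, which makes it unique. Indeed, if every $\Phi(z)$ is an eigenvector of a matrix, then the eigenvalue is constant by continuity, and the matrix is scalar because the $\Phi(z)$ span $\mathbb R^{m+1}$. Applying (5) twice now gives $L_{[X,X']}=[L_{X'},L_X]$.

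In particular, the matrices $L_i=L_{\partial_i}$ commute. For the Euler field $Z=\sum_iz^i\partial_i$ we have $L_i=[L_Z,L_i]$. Hence all positive powers of $L_i$ have trace zero, and $L_i$ is nilpotent. Put the origin in our ball. By (5), all partial derivatives of $\exp(-\sum_iz^iL_i)\Phi(z)$ are parallel to this vector itself. So $\Phi(z)$ is a positive multiple of the polynomial map $\exp(\sum_iz^iL_i)\Phi(0)$. We replace $\Phi$ by that map, which changes only the functions $\mu_X$.

The span $\mathcal P$ of the features is now a space of polynomials that is closed under differentiation, so $1\in\mathcal P$. By (5), $Xg-\mu_Xg\in\mathcal P$ for all $g\in\mathcal P$. Taking $g=1$ shows that $\mu_X$ is a polynomial. Taking $g$ of the largest degree $t$ shows that $\mu_X$ is constant. Thus $\mathcal P$ is invariant under all affine vector fields.

Invariance under the fields $z^i\partial_i$ implies that $\mathcal P$ is spanned by monomials. From one monomial of degree $t$, the fields $z^i\partial_j$ and $\partial_j$ generate all monomials of degree at most $t$. ∎

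Lemma 11 says nothing about models whose boundaries consist of several flat pieces. We rule these out with two further votes.

**Lemma 12.** *Let $\mathcal C$ have the voting property, and let every decision boundary lie in a union of at most $M$ hyperplanes. Then every member of $\mathcal C$ is a.e. a halfspace or a.e. constant.*

*Proof.* The *hyperplanes of $S$* are those that meet $\partial S$ in dimension $d-1$. By Observation 2 they cover $\partial S$, and each of them is close to a hyperplane of $S'$ whenever $S'$ is close to $S$.

Given finitely many points outside $\partial S$, a small generic translate of $S$ gives each of them the label that $S$ has a.e. around it. Since $\mathcal C$ is closed, we may therefore replace any $S$ by an a.e. equal member that is locally constant outside $\partial S$. We do so in both cases below.

*Case 1: some classifier has two hyperplanes that are not parallel.* Among such classifiers choose $S$ with the most hyperplanes and, subject to that, the most triples of hyperplanes with linearly independent equations. The hyperplanes of any $S'$ close to $S$ are then a small perturbation of those of $S$, and dependent triples stay dependent. So hyperplanes through a common $(d-2)$-flat are perturbed to hyperplanes through a common nearby flat.

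Call $z$ a *ridge point* if the hyperplanes of $S$ through $z$ intersect in a $(d-2)$-flat. Near some ridge point, $S$ is neither a halfspace nor constant. Otherwise, within each hyperplane of $S$, membership in $\partial S$ would propagate between adjacent cells of the arrangement. All hyperplanes of $S$ would then lie entirely in $\partial S$, and any ridge point would give a contradiction.

Choose affine coordinates $(u,w)\in\mathbb R^2\times\mathbb R^{d-2}$ centered at such a point, so that all hyperplanes of $S$ that meet the ball of radius $10$ contain $\{u=0\}$. In this ball the label is a function $C(u)$ that is constant on sectors. We rotate the $u$-plane and choose a label $\lambda$ and an offset $o$ as follows.

- If two opposite directions inside open sectors have the same label, we make them horizontal, call that label $\lambda$, and set $o=0$.
- Otherwise opposite directions have opposite labels, and the boundary of $C$ consists of at least two full lines. We make one of them horizontal. The directions just above its two rays have the same label, which we call $\lambda$. We set $o=2$.

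In both situations there is a constant $K_0$ such that, for all $\eta>0$,
$$C(u)=\lambda\quad\text{whenever}\quad|u^2-o\eta|<2\eta\ \text{ and }\ |u^1|\ge K_0\eta .$$
Let $S_\tau$ be the image of $S$ under the shear that adds $\tau w^1$ to $u^1$, with $\tau$ uniform in $[-a,a]$ for a small $a$. Let $\Sigma$ be the strip $|u^2-o\eta|<\eta$. Consider a point $(u,w)$ with $u\in\Sigma$, $|u|<1$, $|w|<2$ and $|w^1|>\frac12$. The ball of radius $\eta$ around it has label $\lambda$ unless $|u^1-\tau w^1|<(K_0+2)\eta$, which has probability $O(\eta/a)$. Changing $u^1$ by at most $K_0\eta$ always produces the label $\lambda$. So these points are safe with $K=K_0+1$, provided that $\eta$ is small compared to $a$.

Let $S'$ be a winner. It respects the unanimous points, so it is as close to $S$ as we wish if $a$ is small. In the ball of radius $5$, its hyperplanes then share a $(d-2)$-flat that has a direction $(v,e_1)$ with $v$ small. The points $(u,0)\notin\partial S$ are unanimous. Following the direction $(v,e_1)$, we find that $S'$ has label $C(u\mp v)$ a.e. near $(u,\pm e_1)$, for all $|u|<1$ outside finitely many lines. Hence $C=\lambda$ a.e. on both strips $\Sigma+v$ and $\Sigma-v$ within distance $\frac12$ of the origin.

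This is impossible. If $o=2$, a non-horizontal boundary line of $C$ crosses both strips near the origin. If $o=0$, take an open sector with the other label on one side of the horizontal axis. One of the two strips has its middle line on that side or on the axis, and it meets the sector near the origin.

*Case 2: the hyperplanes of every classifier are parallel, and some $S$ has at least two.* Choose coordinates in which the label of $S$ depends only on $y$, equals $\lambda$ on $(-2,b_1)$ and $(b_2,\infty)$, and is opposite on $(b_1,b_2)$, where $2<b_1<b_2$. Let $x$ be one other coordinate. Let $S_\tau$ give each point the label that $S$ has at height $y+\tau x$, with $\log\tau$ uniform in $[0,\Lambda]$.

All points outside $\partial S$ with $x=0$ are unanimous. So are all points with $x>0$ and $x+y>b_2$, with label $\lambda$. Now let $|y|<1$ and $0<x\le b_2+1$, and put $\rho=x/(2b_2+2)$. The ball of radius $\rho$ around this point has label $\lambda$ unless
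$$(b_1-2)/2\le\tau x\le2(b_2+2),$$
which has probability $O(1/\Lambda)$. Setting $x$ to zero always produces the label $\lambda$. So for large $\Lambda$ all these points are safe with $K=2b_2+3$.

A winner thus has label $\lambda$ near the origin, on $\{x>0,\ |y|<1\}$, and on $\{x>0,\ x+y>b_2\}$. It has the other label near the point $z^*$ on the $y$-axis at height $(b_1+b_2)/2$. Every line through $z^*$ in the $xy$-plane meets one of these three open sets. But the hyperplanes of the winner are parallel, so it is a.e. invariant under translation along one of these lines. This is a contradiction.

Hence every classifier has at most one hyperplane. ∎

**Lemma 13.** *A model with a linear chart of dimension $m\ge1$ has Helly number at least $m+1$.*

*Proof.* By (C2) and analyticity, there are points $z_0,\dots,z_m\in\partial S_{c_0}\cap V$ such that any $m$ of the vectors $\varphi(z_i)$ are independent. Move $z_0$ slightly in the $y$-direction. The hyperplanes $\Theta_{z_i}$ now bound a small simplex near $c_0$. Give each $z_i$ the label opposite to the one it receives from parameters inside the simplex.

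For each $i$, a parameter $c_i$ just beyond the vertex opposite to $\Theta_{z_i}$ correctly labels small balls around all $z_j$ with $j\ne i$. Consider these $m+1$ balls together with the unanimous points of the $m+1$ chosen classifiers. Any $m$ of these points are separable. If the Helly number were at most $m$, some $S\in\mathcal C$ would label all of them correctly. For a small simplex, (C3) gives $S\in\mathcal N$. Then $\pi(S)$ lies beyond every facet of the simplex, which is impossible. ∎

**Theorem 14.** *Let $F$ be a well-behaved predicate that is tame in $\mathbb R^d$, $d\ge3$, and let $\mathcal C$ be its closed model. Suppose that $F$ has finite Helly number in $\mathbb R^d$, or that $r_F(d+1)<\infty$. Then the following hold.*

*(a) Polynomial charts cover an open and dense set of boundary pairs.*

*(b) Every decision boundary lies in an algebraic hypersurface, of degree bounded in terms of $\mathcal C$.*

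*(c) Either every classifier is a.e. a halfspace or a.e. constant, or there is a polynomial chart of degree $t\ge2$. In the second case the Helly number is at least $\binom{d+t}{d}\ge\binom{d+2}{2}$.*

*Proof.* By Lemma 4 or Lemma 5 the model has the voting property. Lemmas 3 and 11 give (a). The charts obtained from them have $m\le N$, so their degrees have a maximum $t$. (If all decision boundaries are empty, there is nothing to prove.)

For (b), fix a ball $B$ with rational center and radius. The classifiers whose boundary meets $B$ form an open set. Those that lie in a polynomial chart of degree at most $t$ with $V\subseteq B$ form an open and dense subset of it. By the Baire category theorem there is a dense set of classifiers $S$ for which every rational ball that meets $\partial S$ contains the box of such a chart with $S\in\mathcal N$.

By cell decomposition there is a constant $M$ such that every $\partial S$ is the closure of a union of at most $M$ connected analytic hypersurfaces, each of which has a nonempty part that is open in $\partial S$. For $S$ in our dense set, a nonzero polynomial of degree at most $t$ vanishes on an open part of each hypersurface, and hence on all of it. So $\partial S$ lies in $M$ algebraic hypersurfaces of degree at most $t$. After normalizing the polynomials and passing to subsequences, Observation 2(c) extends this to every $S\in\mathcal C$.

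Part (c) follows from Lemma 12 if $t=1$, and from Lemma 13 otherwise. ∎

Every degree occurs. Separability by polynomials of degree at most $t$ is tame and well-behaved. Kirchberger's theorem in feature space bounds its Helly number by $\binom{d+t}{d}+1$, so the bound in (c) is tight up to one. Tameness cannot be dropped: $(1,\infty)$-separability has Helly number at most $2d+2$ [9] and allows arbitrary convex boundaries.

**Corollary 15.** *Fix a fully connected feedforward architecture with biases, at least one hidden layer, at least two units in each hidden layer, and a thresholded affine output. Let its activation $\sigma$ be continuous and definable, and suppose that*

- *$\sigma$ is piecewise linear but not affine (ReLU, leaky ReLU), or*
- *the graph of $\sigma$ lies in no algebraic curve (sigmoid, tanh, softplus, ELU).*

*Let $F$ be separability by these networks. Then $r_F(k)=\infty$ for all $k\ge4$, and $F$ has infinite Helly number in every dimension $d\ge3$.*

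*Proof.* The predicate is tame, and it is well-behaved because the first layer absorbs affine maps. Choose $b$ such that $\sigma$ is continuously differentiable near $b$ with $\sigma'(b)\ne0$. The functions
$$y\mapsto\frac{\sigma(b+\varepsilon y)-\sigma(b)}{\varepsilon\sigma'(b)}$$
converge locally uniformly to the identity as $\varepsilon\to0$, so a single unit can pass on its input in the limit. Hence, for two input coordinates $x$ and $y$, the function $y-\sigma(x)$ is a pointwise limit of network outputs. The closed model therefore contains a classifier with decision boundary $\{y=\sigma(x)\}$.

If the graph of $\sigma$ lies in no algebraic curve, this violates Theorem 14(b). If $\sigma$ is piecewise linear, every network computes a Boolean combination of boundedly many halfspaces. Pointwise limits of halfspaces are convex and have convex complements, so by compactness all boundaries in the closed model lie in boundedly many hyperplanes. Since $\{y=\sigma(x)\}$ is not a hyperplane, Lemma 12 shows that the voting property fails. Lemmas 4 and 5 finish the proof. ∎

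The same argument applies to $(1,c)$-separability for every finite $c\ge2$, whose classifiers are intersections of $c$ halfspaces and their complements. For $c=2$, the infinite Helly number is proved in [9], and the need for many projections is outlined there.

## 6 Conclusion

Lifting to a feature space is the standard way to obtain a Kirchberger-type theorem. We showed that, for tame models that depend on more than two features, it is locally the only way. For well-behaved predicates the features must be polynomials, and asking only for few projections leads to the same conclusion. The bounds for neural networks concern worst-case instances, and they do not predict how many projections a particular dataset needs.

Our description of the classifiers is local. It remains open whether, under the hypotheses of Theorem 14, every classifier is globally the sign of one polynomial, and whether the model is then a finite union of convex cones of polynomials. We also do not know whether $r_F(d+1)<\infty$ implies a finite Helly number for every tame predicate. Finally, our results do not cover the plane, or predicates such as $(2,\infty)$-separability that are not described by finitely many parameters.

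## A Omitted proofs

**Proof of Lemma 3.** Two definable sets are a.e. equal exactly if their symmetric difference has empty interior, which is a definable condition. By definable choice there is a definable subfamily $(S_\alpha)_{\alpha\in T}$, with $T\subseteq\mathbb R^N$, that contains exactly one classifier from each class of a.e. equal members of $\mathcal C$.

Take an analytic cell decomposition compatible with $T\times\mathbb R^d$ and $\{(\alpha,z)\mid z\in S_\alpha\}$. It splits $T$ into cells $T_j$. Call a cell over $T_j$ *thin* if it is not open in $T_j\times\mathbb R^d$. The fibers of thin cells have measure zero, and outside the thin cells the label is locally constant in $T_j\times\mathbb R^d$. In particular, $\alpha\mapsto S_\alpha$ is continuous on each $T_j$.

By Observation 2(b) we may assume that the boundary of every member of $\mathcal O$ meets $B$. Cover each $T_j$ by countably many compact subsets. By the Baire category theorem, the image of one of them contains a nonempty open set $\mathcal O'\subseteq\mathcal O$, up to a.e. equality. A continuous injection of a compact set is a homeomorphism onto its image. So the parameter $\alpha(S)$ depends continuously on $S\in\mathcal O'$, and it ranges over an open subset $T'$ of one cell $T_j$.

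The cells of codimension at least two in $T_j\times\mathbb R^d$, together with the frontiers of the thin cells, form a set of codimension at least two. For some $\alpha_0\in T'$ its fiber has dimension at most $d-2$. By Observation 2(a) we can pick $z_0\in\partial S_{\alpha_0}\cap B$ outside this fiber. Near $(\alpha_0,z_0)$ there is then only one thin cell, and it is an analytic graph $y=f(x,\alpha)$. The label is constant on each side of this graph, and the two labels differ because $z_0\in\partial S_{\alpha_0}$. We reflect $y$ if necessary and restrict to a small box $V\subseteq B$ and a small neighborhood of $\alpha_0$.

It remains to remove redundant parameters. Let $m$ be the largest dimension of the span of $\{\nabla_\alpha f(x,\alpha)\mid x\in U\}$ in this neighborhood, and move $\alpha_0$ to a point where it is attained. Choose $x_1,\dots,x_m$ with independent gradients. The functions $\theta^i=f(x_i,\alpha)$ extend to analytic coordinates $(\theta,\beta)$ on a product of balls around $\alpha_0=(\theta_0,\beta_0)$. By the maximality of $m$, the function $f$ does not depend on $\beta$.

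Let $\mathcal N$ consist of the $S\in\mathcal O'$ with $\alpha(S)$ in this product, let $\pi(S)$ be the $\theta$-coordinate of $\alpha(S)$, and let $S_\theta=S_{(\theta,\beta_0)}$. These data satisfy (C1)–(C3). ∎

**Proof of Lemma 8.** Write $A_p(\zeta)=D^lG(p)[\zeta,\dots,\zeta]$. By analyticity, $\zeta^jA^i_p(\zeta)=\zeta^iA^j_p(\zeta)$ holds identically. Since $n\ge2$, it follows that $A_p(\zeta)=B_p(\zeta)\zeta$, where $B_p$ is a homogeneous polynomial of degree $l-1$ that is analytic in $p$.

Differentiating this identity with respect to $p$ in direction $\omega$ shows that $D^{l+1}G(p)[\zeta,\dots,\zeta,\omega]$ is a multiple of $\zeta$. Alternatively, differentiate with respect to $\zeta$ in direction $\omega$, and then with respect to $p$ in direction $\zeta$. This gives
$$l\,D^{l+1}G(p)[\zeta,\dots,\zeta,\omega]\equiv\dot B\,\omega\pmod{\mathbb R\zeta},\qquad\text{where }\dot B=\frac{d}{dt}\Big|_{t=0}B_{p+t\zeta}(\zeta).$$
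Choosing $\omega\notin\mathbb R\zeta$ shows that $\dot B=0$. Hence $D^{l+1}G(p)[\zeta,\dots,\zeta]=\dot B\zeta=0$ for all $p$ and $\zeta$. So $G$ is a polynomial map of degree at most $l$, the polynomial $B_p$ does not depend on $p$, and the part of $G$ of degree $l$ is $B_p(p)p/l!$. ∎
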